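# Markdown Pricing Under a Parametric Demand Model with Unimodal or Concave Revenue

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller prices one product for $n$ rounds, may never raise the price, and knows only that the demand function lies in a given family. Jia, Li and Ravi (2023) showed that the worst-case minimax regret over families with crossing number $k\ge1$ is $\tilde\Theta(n^{k/(k+1)})$. For unimodal revenue and $k\ge3$, this guarantee is weaker than the $\tilde O(n^{5/7})$ available without any parametric model. We determine how far it can be improved under two standard shape assumptions. For every $k\ge2$, the worst-case minimax regret is (i) $\tilde\Theta(n^{5k/(7k+1)})$ for unimodal revenue and (ii) $\tilde\Theta(n^{(8k-1)/(12k+1)})$ for concave revenue. For unimodal revenue we also find the optimal exponent at every higher integer order of smoothness. It falls to $2/3$ exactly when the order reaches $k$. Each lower bound holds on an explicit family with at most two parameters that does not depend on $n$.

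## 1. Introduction

Under markdown pricing, experiments cannot be undone. A seller who goes below the optimal price pays for the mistake in every later round. Two kinds of prior knowledge are known to protect against this.

The first concerns shape. If revenue is unimodal, the seller can descend in small steps and stop when revenue falls. This gives regret $\tilde O(n^{3/4})$ for Lipschitz revenue (Chen 2021, Jia et al. 2021) and $\tilde O(n^{5/7})$ for twice continuously differentiable revenue (Jia et al. 2021).

The second is a parametric model, which lets the seller infer demand at low prices from sales at high prices. Jia, Li and Ravi (2023), henceforth JLR, measured the difficulty of this inference by the *crossing number* $k$ and obtained the rate $\tilde\Theta(n^{k/(k+1)})$.

A seller often has both kinds of knowledge. JLR asked whether a parametric model permits regret $o(n^{5/7})$, but their bound is this small only for $k\le2$. They also note that their hard instances for $k\ge3$ need not be unimodal. This leaves the following question.

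> *Q1) If revenue is unimodal, does every finite crossing number allow an improvement on $n^{5/7}$, and by how much?*

Concavity is stronger, since a small slope then certifies a small loss. With strong concavity, monotonicity costs at most logarithmic factors over the unconstrained rate $\sqrt n$ (Salem et al. 2021). One might hope that a parametric model can replace the curvature assumption.

> *Q2) Is $\tilde O(\sqrt n)$ regret attainable on every concave family with finite crossing number?*

We answer Q1 positively and Q2 negatively, with the optimal exponent in both cases.

### 1.1. Our Contributions

1. **Unimodal families.** We construct a $k$-crossing unimodal family on which every markdown policy has regret $\tilde\Omega(n^{5k/(7k+1)})$. We give a policy that attains this rate on all such families (Theorems 1 and 2). For $k\ge3$, the exponent is below both $k/(k+1)$ and $5/7$, but above $2/3$.

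2. **The effect of smoothness.** The same theorems cover revenue with $\beta\ge2$ bounded derivatives. With $b=\min\{\beta,k\}$, the optimal exponent is
$$\gamma(k,\beta)=\frac{2k(2b+1)}{2k(3b+1)+b}.$$
In particular, for polynomial demand of any degree $k\ge 2$ satisfying JLR's assumptions, unimodality gives regret $\tilde O(n^{2/3})$.

3. **Concave families.** The optimal exponent is $(8k-1)/(12k+1)$ (Theorems 3 and 4). Thus markdown pricing is polynomially harder than unconstrained pricing even with two parameters and concave revenue.

| Revenue | Exponent, $k\ge2$ | $k=2$ | $k=3$ | $k\to\infty$ |
|---|---|---|---|---|
| Any shape (JLR) | $k/(k+1)$ | $2/3$ | $3/4$ | $1$ |
| **Unimodal** | $5k/(7k+1)$ | $2/3$ | $15/22$ | $5/7$ |
| **Unimodal, $\beta\ge k$** | $2/3$ | $2/3$ | $2/3$ | $2/3$ |
| **Concave** | $(8k-1)/(12k+1)$ | $3/5$ | $23/37$ | $2/3$ |

*Table 1. Minimax regret exponents for the hardest family with crossing number $k$. The bold rows are proved here. Without monotonicity, $\tilde O(\sqrt n)$ regret is attainable in every row.*

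### 1.2. Related Work

The closest work is JLR. We use their crossing number, and their idea of moving to the largest price that could still be optimal. Their conference version (Jia et al. 2022) calls the complexity measure the *markdown dimension*. It also treats nonparametric unimodal families whose peak is flat to order $s$, with exponent $(2s+1)/(3s+1)$. The same expression, with $\beta$ in place of $s$, is the limit of $\gamma(k,\beta)$ as $k\to\infty$. For unconstrained parametric pricing, see Broder and Rusmevichientong (2012).

From Chen (2021) and Jia et al. (2021) we take the rule of stopping at a significant revenue drop, and the device of letting many alternatives branch off one curve. Curves that coincide on an interval have infinite crossing number, so that device cannot be used as it stands. Our alternatives must differ at all but finitely many prices. The new exponents come from balancing the information leaked in this way against the number of branches.

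Salem et al. (2021) use gradient steps that are certified not to overshoot, and our concave policy adapts this idea. They list the noisy, smooth and convex case as open when their Polyak–Łojasiewicz condition is dropped. Theorem 4 implies that $\tilde O(\sqrt n)$ is impossible there. Our least-squares confidence sets follow Russo and Van Roy (2013).

## 2. Formulation and Basic Assumptions

Prices lie in $\mathcal P=[p_{\min},1]$, where $0\le p_{\min}<1$. The seller knows $n$ and a family $\mathcal F=\{d(\cdot;\theta):\theta\in\Theta\}$ of demand functions with values in $[0,1]$. In round $t$ she posts $X_t$ and observes $D_t=d(X_t;\theta^*)+\xi_t$, where $\theta^*$ is unknown. The revenue function is $r(p;\theta)=p\,d(p;\theta)$.

**Definition 1 (Markdown policy and regret).** A markdown policy chooses $X_1\ge\dots\ge X_n$ using past observations and, possibly, internal randomness. Its regret is
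$$\mathrm{Reg}(X,\mathcal F)=\sup_{\theta^*\in\Theta}\mathbb E\sum_{t=1}^n\Big(\max_p r(p;\theta^*)-r(X_t;\theta^*)\Big).$$

We use the regularity conditions of JLR, in the following form.

**Assumption 1 (Subgaussian noise).** For a known $\nu>0$, conditionally on the past and on $X_t$, we have $\mathbb E e^{z\xi_t}\le e^{z^2\nu^2/2}$ for all $z\in\mathbb R$.

**Assumption 2 (Compactness and smoothness).** The set $\Theta\subset\mathbb R^q$ is compact, and $d$ is $C^2$ on a neighborhood of $\mathcal P\times\Theta$.

**Assumption 3 (Optimal price).** Each $r(\cdot;\theta)$ has a unique maximizer $p^*(\theta)$, at which its derivative vanishes. The map $\theta\mapsto p^*(\theta)$ is Lipschitz.

We write $r$, $p^*$ and $r^*=r(p^*)$ for the true model, and call $r^*-r(p)$ the *loss* at $p$. Positive constants $c,C$ may depend on the family and on $\nu$, but not on $n$ or $\theta^*$. Throughout, $n$ is sufficiently large and $y_+=\max\{y,0\}$.

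## 3. Crossing Number and Shape

### 3.1. Definitions

For $\mathbf p=(p_0,\dots,p_k)$, let $\Phi_{\mathbf p}(\theta)=(d(p_0;\theta),\dots,d(p_k;\theta))$ and $h(\mathbf p)=\min_{i\ne j}|p_i-p_j|$.

**Definition 2 (Crossing number; JLR).** The crossing number is the least $k$ for which $\mathcal F$ has a parametrization satisfying Assumptions 2 and 3 with two further properties. First, $\Phi_{\mathbf p}$ is injective for any $k+1$ distinct prices. Second, for some $c_1,c_2>0$,
$$\|\theta-\theta'\|_1\le c_2\,h(\mathbf p)^{-k}\,\|\Phi_{\mathbf p}(\theta)-\Phi_{\mathbf p}(\theta')\|_1\tag{1}$$
whenever $0<h(\mathbf p)\le c_1$ and $\|\Phi_{\mathbf p}(\theta)-\Phi_{\mathbf p}(\theta')\|_1\le c_1$. Such a family is called *$k$-crossing*.

JLR also tie the dimension $q$ to $k$. This has no effect here: our upper bounds allow any $q$, and our hard families have $q\le2\le k$.

**Definition 3 (Shape and smoothness).** A family is *unimodal* if every revenue function is nondecreasing to the left of its optimal price and nonincreasing to the right. It is *concave* if every revenue function is concave in price. For an integer $\beta\ge2$, it is *$\beta$-smooth* if $r,r',\dots,r^{(\beta-1)}$ are $B$-Lipschitz in price, for some $B\ge1$ independent of $\theta$.

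By Assumption 2, every family is 2-smooth.

**Remark (Sensitivity).** JLR state their upper bound for *$s$-sensitive* families, in which the first nonzero derivative of revenue at the optimum has order $s$. This condition is not part of the crossing number. Their analysis uses it only through $r^*-r(p)\le C|p-p^*|^s$, which for $s=2$ follows from Assumptions 2 and 3. We do not assume sensitivity. Our upper bounds allow arbitrarily flat peaks, and our hard families contain peaks with zero curvature.

### 3.2. Learning from a Descending Price Path

Both of our policies use the same two operations.

**Measuring a price.** To *measure $p$ to accuracy $\eta\in(0,1]$*, post $p$ for $N(\eta)=\lceil8\nu^2\eta^{-2}\log n\rceil$ consecutive rounds. Let $\hat r(p)$ be the average revenue in these rounds.

**Starting a phase.** After $t$ rounds, put $Q_t(\theta)=\sum_{s\le t}(D_s-d(X_s;\theta))^2$ and $\lambda=(8q+9)\nu^2\log n$. Define
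$$\mathcal C_t=\{\theta\in\Theta:Q_t(\theta)\le\min_\Theta Q_t+\lambda\},\qquad U_t=\max_{\theta\in\mathcal C_t}p^*(\theta).$$
The policy keeps a *current price* $p$, initially 1. Phase $j$ starts by setting $p\leftarrow\min\{p,U_t\}$, and we call the result $P_j$. Updating the current price uses no rounds.

To *commit* means to post the current price in all remaining rounds. A policy halts when the horizon ends, even in the middle of a phase.

The crossing number enters our upper bounds only through the next result, proved in Appendix A.

**Proposition 1 (Total distance to the optimum).** *Suppose (1) holds with exponent $k\ge1$. With probability at least $1-C/n$, the following all hold.*

*(a) Every completed measurement to accuracy $\eta$ has error at most $\eta$.*

*(b) $U_t\ge p^*$ for all $t$.*

*(c) Let $\eta,g\in(0,1]$, and let $\mathcal J$ be a set of phases. Suppose each $j\in\mathcal J$ contains a completed measurement to accuracy $\eta$ at a price $z_j$, and these prices are pairwise at least $g$ apart. Then*
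$$\sum_{j\in\mathcal J}(P_j-p^*)_+\le C\Big(1+(\eta g^{-k})^{2/(2k+1)}\Big).$$

We call this the *clean event*. Its failure contributes $O(1)$ to the regret.

## 4. Unimodal Family

### 4.1. The Cautious Scan Policy

The *Cautious Scan* (CS) policy descends by $h$ in each phase while tracking revenue to within $O(\varepsilon)$, where $\varepsilon=h^b$ and $b=\min\{\beta,k\}$. It measures $O(\log n)$ prices per phase and extrapolates to the others.

Let $\Lambda$ be the maximum over $[1,2]$ of the sum of the absolute values of the Lagrange basis polynomials for the $b$ nodes $2^{1-b},\dots,\frac12,1$. Put $A=\Lambda(1+B)+B$.

> **Algorithm 1 (Cautious Scan).** Input: $h=2^{-m}$ and $\varepsilon=h^b$. Set $M\leftarrow-\infty$.
>
> For $j=1,2,\dots$, start phase $j$ and do the following for $i=0,1,\dots,h/\varepsilon$.
> 1. Set $p\leftarrow P_j-i\varepsilon$. We say that $p$ is *visited*.
> 2. If $i<2^{b-1}$ or $i$ is a power of 2, measure $p$ to accuracy $\varepsilon$.
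> 3. Otherwise, let $2^l<i<2^{l+1}$. Interpolate this phase's estimates at the $b$ prices $P_j-2^{l-b+1}\varepsilon,\dots,P_j-2^l\varepsilon$ by a polynomial of degree at most $b-1$. Let $\hat r(p)$ be its value at $p$.
> 4. Set $M\leftarrow\max\{M,\hat r(p)\}$. Commit if $\hat r(p)<M-2A\varepsilon$ or $p-\varepsilon<p_{\min}$.

**Theorem 1 (Upper bound, unimodal family).** *Let $k,\beta\ge2$, and let $\mathcal F$ be $k$-crossing, unimodal and $\beta$-smooth. For a suitable $h$,*
$$\mathrm{Reg}(\mathrm{CS},\mathcal F)=O\big(n^{\gamma(k,\beta)}\log^2n\big).$$
*In particular, every unimodal $k$-crossing family admits regret $\tilde O(n^{5k/(7k+1)})$.*

Here is the intuition for $\beta=2$; the proof is in Appendix B.1. A phase takes about $h^{-4}$ rounds. After $J$ phases the data cover a price range of length at least $Jh$, so they determine $\theta^*$ to within about $(Jh^{-4})^{-1/2}(Jh)^{-k}$. This becomes small at $J\approx h^{-(2k-4)/(2k+1)}$, and the conservative price $U_t$ then approaches $p^*$ quickly. Balancing the cost $Jh^{-4}$ against the overshooting cost $nh^2$ gives the exponent.

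Theorem 1 uses only (1), and not the minimality of $k$. Degree-$k$ polynomials satisfy (1) in their coefficients, by Lagrange interpolation, and are $k$-smooth. Since $\gamma(k,k)=2/3$, this gives the polynomial case stated in Section 1.1.

### 4.2. Lower Bound

**Theorem 2 (Lower bound, unimodal family).** *For all $k,\beta\ge2$, there is a one-parameter, $k$-crossing, unimodal, $\beta$-smooth family $\mathcal F$ of strictly decreasing demand functions on $[\frac12,1]$ such that, with Bernoulli demand, every markdown policy satisfies*
$$\mathrm{Reg}(X,\mathcal F)=\Omega\big(n^{\gamma(k,\beta)}/\log n\big).$$
*For $\beta\ge3$, the logarithm can be omitted.*

In terms of the markdown depth $x=1-p$, the revenue functions are a fixed affine image of
$$f(x;\theta)=\theta x^k-x^{k+1}-\psi\big(x-\theta-\tfrac12\big),\qquad\theta\in[-\tfrac12,\tfrac12],\tag{2}$$
where $\psi(y)$ is essentially $y_+^\beta$.

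When $\theta=\frac12$, the seller should mark down deeply. When $\theta$ is near $-\frac12$, revenue is almost flat up to depth $\theta+\frac12$ and then bends downward. The bend could be anywhere, so the seller must check for it at every step until the term $\theta x^k$ becomes detectable. Appendix C makes this precise.

## 5. Concave Family

### 5.1. The Cautious Gradient Policy

Under concavity, a large loss above $p^*$ implies a large slope. A large slope is quick to detect and makes a long step safe. The *Cautious Gradient* (CG) policy therefore tests for slopes of size $g_i=2^{-i}$, from largest to smallest.

> **Algorithm 2 (Cautious Gradient).** Input: $h=2^{-m}$. Set $M\leftarrow-\infty$.
>
> For $j=1,2,\dots$, start phase $j$ and run the following *test* for $i=1,\dots,m$.
> 1. If $p-h<p_{\min}$, commit.
> 2. Measure $p$ and then $p-h$, each to accuracy $g_ih$. Set $\hat s\leftarrow(\hat r(p-h)-\hat r(p))/h$, and then $p\leftarrow p-h$.
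> 3. If $\hat s\ge4Bg_i$, the test *succeeds*. Set $p\leftarrow\max\{p-g_i,p_{\min}\}$ and end the phase.
>
> If all $m$ tests fail, the last estimate $\hat r(p)$ has accuracy $h^2$. Set $M\leftarrow\max\{M,\hat r(p)\}$, and commit if $\hat r(p)<M-2h^2$.

**Theorem 3 (Upper bound, concave family).** *Let $k\ge2$, and let $\mathcal F$ be $k$-crossing and concave. For a suitable $h$,*
$$\mathrm{Reg}(\mathrm{CG},\mathcal F)=O\big(n^{(8k-1)/(12k+1)}\log^2n\big).$$

The longest phases still take about $h^{-4}$ rounds, but they occur only where the loss is $O(h)$. This saves a factor $h$ in the cost of exploration. The proof is in Appendix B.2.

### 5.2. Lower Bound

**Theorem 4 (Lower bound, concave family).** *For every $k\ge2$, there is a two-parameter, $k$-crossing, concave family $\mathcal F$ of strictly decreasing demand functions on $[\frac12,1]$ such that, with Bernoulli demand, every markdown policy satisfies*
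$$\mathrm{Reg}(X,\mathcal F)=\Omega\big(n^{(8k-1)/(12k+1)}/\log^2n\big).$$

The base curve is now a ramp with slope about $h$, and the alternatives bend away from it. One compact family must contain such a ramp for every horizon, while keeping the optimal price unique and Lipschitz. We achieve this by giving a ramp of length $\rho$ the slope $e^{-1/\rho}$. Polynomially small slopes then occur on ramps of length about $1/\log n$. See Appendix C.3.

All these families satisfy $|r'|,|r''|\le1$. Taking $k$ large therefore gives a lower bound of $\Omega(n^{2/3-\delta})$, for every $\delta>0$, on the nonparametric class of smooth concave revenue functions.

## Appendix A. Omitted Proofs in Section 3

**Lemma 1 (Information in separated prices).** *Let $J_0=(k+1)\lceil1/c_1\rceil$. If $\mathcal S$ consists of $J\ge J_0$ prices that are pairwise at least $g$ apart, then*
$$\sum_{p\in\mathcal S}\big(d(p;\theta)-d(p;\theta')\big)^2\ge c\,J^{2k+1}g^{2k}\|\theta-\theta'\|_1^2.$$

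*Proof.* Since $\Theta$ is bounded and $h(\mathbf p)\le1$, we can enlarge $c_2$ so that (1) also holds when $\|\Phi_{\mathbf p}(\theta)-\Phi_{\mathbf p}(\theta')\|_1>c_1$.

Let $l=\lfloor J/J_0\rfloor\ge J/(2J_0)$. Some interval of length $c_1$ contains $(k+1)l$ prices of $\mathcal S$, say $z_1<\dots<z_{(k+1)l}$. The tuples $\mathbf p_i=(z_i,z_{i+l},\dots,z_{i+kl})$, for $i=1,\dots,l$, are disjoint and satisfy $lg\le h(\mathbf p_i)\le c_1$. By (1) and Cauchy–Schwarz, each tuple contributes at least $c(lg)^{2k}\|\theta-\theta'\|_1^2$. Summing over $i$ proves the claim. ∎

**Proof of Proposition 1.** (a) By Assumption 1 and a union bound, with probability at least $1-2n^{-2}$,
$$\Big|\sum_{s=t+1}^{t+N}\xi_s\Big|\le\nu\sqrt{8N\log n}\qquad\text{for all }0\le t<t+N\le n.\tag{3}$$
Since prices are at most 1, this implies (a).

(b) Put $\Delta_s=d(X_s;\theta)-d(X_s;\theta^*)$, and define
$$V_t(\theta)=\sum_{s\le t}\Delta_s^2,\qquad Z_t(\theta)=\sum_{s\le t}\big(2\xi_s\Delta_s-\tfrac12\Delta_s^2\big).$$
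Then $Q_t(\theta)-Q_t(\theta^*)=\frac12V_t(\theta)-Z_t(\theta)$. For fixed $\theta$, Assumption 1 makes $\exp(Z_t/(4\nu^2))$ a supermartingale. Hence
$$\mathbb P\big[Z_t(\theta)>(8q+8)\nu^2\log n\big]\le n^{-2q-2}.$$
Take a union bound over $t\le n$ and an $n^{-2}$-net of $\Theta$ with $O(n^{2q})$ points. When (3) holds, $Z_t$ is $O(n^2)$-Lipschitz in $\theta$, so passing from the net to $\Theta$ adds $O(1)$. Thus, with probability at least $1-C/n$, (3) holds and $Z_t(\theta)\le\lambda$ for all $t$ and $\theta$.

On this event $Q_t(\theta^*)\le Q_t(\theta)+\lambda$ for every $\theta$. So $\theta^*\in\mathcal C_t$, which proves (b). Also, each $\theta\in\mathcal C_t$ satisfies $Q_t(\theta)\le Q_t(\theta^*)+\lambda$, and hence $V_t(\theta)\le4\lambda$.

(c) Let $K=(\eta g^{-k})^{2/(2k+1)}$. Suppose phase $j$ starts after round $t$ and is preceded by $J\ge J_0$ phases of $\mathcal J$. For $\theta\in\mathcal C_t$, Lemma 1 gives
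$$4\lambda\ge V_t(\theta)\ge cN(\eta)J^{2k+1}g^{2k}\|\theta-\theta^*\|_1^2.$$
By Assumption 3,
$$P_j-p^*\le U_t-p^*\le C(K/J)^{k+1/2}.$$
Use this bound for $J>\max\{J_0,K\}$, and the bound 1 for smaller $J$. Since $k+\frac12>1$, the sum over $J$ is $O(1+K)$. ∎

## Appendix B. Details of the Upper Bounds

Both algorithms are markdown policies by construction. We work on the clean event. In both proofs, the final choice of $h$ has $m=O(\log n)$.

### B.1. Unimodal Family

**Lemma 2 (Extrapolation error).** *Every estimate computed by CS satisfies $|\hat r(p)-r(p)|\le A\varepsilon$.*

*Proof.* For measured prices this follows from Proposition 1(a). Otherwise, let $T$ be the Taylor polynomial of $r$ at $P_j$ of degree $b-1$. On $[P_j-h,P_j]\cap\mathcal P$ we have $|r-T|\le Bh^b=B\varepsilon$. So the estimates at the interpolation nodes differ from $T$ by at most $(1+B)\varepsilon$.

The map $z\mapsto(P_j-z)/(2^l\varepsilon)$ sends the nodes to $2^{1-b},\dots,1$ and sends $p$ into $[1,2]$. Interpolation reproduces $T$, so $|\hat r(p)-T(p)|\le\Lambda(1+B)\varepsilon$. Adding $|T(p)-r(p)|\le B\varepsilon$ finishes the proof. ∎

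**Lemma 3 (Overshooting under CS).** *The loss is $O(\varepsilon)$ at every visited price below $p^*$, and at the committed price.*

*Proof.* The first visited price is $U_0\ge p^*$. Since $U_t\ge p^*$ always, a visit to $p<p^*$ immediately follows a visit to some $p'\in\{p,p+\varepsilon\}$. In particular, the first such visit follows a visit to a price in $[p^*,p^*+\varepsilon)$. From that earlier visit onward, $M\ge r^*-(A+B)\varepsilon$.

Now take any visit to $p<p^*$. The policy did not commit at its predecessor $p'$, so
$$r(p')\ge M-3A\varepsilon\ge r^*-(4A+B)\varepsilon.$$
Hence the loss at $p$ is at most $(4A+2B)\varepsilon$.

It remains to consider a commitment at $p\ge p^*$. By unimodality, every price visited so far has revenue at most $r(p)$. Thus $M\le r(p)+A\varepsilon\le\hat r(p)+2A\varepsilon$. The policy must therefore have committed because $p<p_{\min}+\varepsilon\le p^*+\varepsilon$, and the loss is at most $B\varepsilon$. ∎

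**Proof of Theorem 1.** The rounds covered by Lemma 3 cost $O(n\varepsilon)$. Every other round belongs to a measurement in some phase $j$, at a price in $[p^*,P_j]$. Its loss is at most $B(P_j-p^*)_+$. A phase contains $O(\log n)$ measurements, and hence $O(\varepsilon^{-2}\log^2n)$ such rounds.

The prices $P_j$ are pairwise at least $h$ apart. Each is measured to accuracy $\varepsilon$, except possibly the last. Apply Proposition 1(c) with $\eta=\varepsilon$ and $g=h$, and add 1 for the last phase. Since $b\le k$,
$$\sum_j(P_j-p^*)_+\le Ch^{-2(k-b)/(2k+1)}.$$
Define
$$\mu=2b+\frac{2(k-b)}{2k+1}=\frac{2k(2b+1)}{2k+1}.\tag{4}$$
The regret is $O(nh^b+h^{-\mu}\log^2n)$. Choose $h=2^{-m}$ within a factor 2 of $n^{-1/(\mu+b)}$. The theorem follows because $\mu/(\mu+b)=\gamma(k,\beta)$. ∎

### B.2. Concave Family

Write $s(p)=-r'(p)$. This function is nondecreasing and $B$-Lipschitz, with $s(p^*)=0$. After step 2 of test $i$, the mean value theorem and $h\le g_i$ give
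$$|\hat s-s(p)|\le2g_i+Bh\le3Bg_i.\tag{5}$$
If the test succeeds, then $s(p)\ge Bg_i$, and so $p-g_i\ge p^*$. Thus neither step 3 nor the start of a phase takes the price below $p^*$.

**Lemma 4 (Overshooting under CG).** *The loss is $O(m^2h^2)$ at every posted price below $p^*$, and at the committed price.*

*Proof.* Suppose a price below $p^*$ is first posted in phase $j$. Then $P_j\ge p^*$. From that moment on no test succeeds, and $U_t$ has no effect. So phase $j+l-1$, if completed, ends at $e_l=P_j-lmh$, where $e_1\in[p^*-mh,p^*)$.

Prices in $[e_2,p^*]$ have loss at most $2Bm^2h^2$. Suppose the policy continues beyond $e_l$ for some $l\ge2$. It did not commit at $e_l$, so $r(e_l)\ge r(e_1)-4h^2$. Since $r(e_l)\le r(e_{l-1})\le r(e_1)$,
$$0\le r(e_{l-1})-r(e_l)\le4h^2.$$
By the mean value theorem, $|r'|\le4h$ somewhere in $[e_l,e_{l-1}]$. Hence $|r'|\le4h+2Bmh$ on $[e_{l+1},e_l]\cap\mathcal P$. The loss on this set is at most
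$$Bm^2h^2+4h^2+mh(4h+2Bmh)=O(m^2h^2).$$

Finally, at a price $p\ge p^*$ the rule $\hat r(p)<M-2h^2$ cannot fire, because all earlier prices have revenue at most $r(p)$. A commitment there requires $p<p_{\min}+h\le p^*+h$, so its loss is at most $Bh^2$. ∎

**Proof of Theorem 3.** The rounds covered by Lemma 4 cost $O(nh^2\log^2n)$. The other rounds are measurements at prices at least $p^*$.

Suppose test $i$ of phase $j$ begins at a price $p\ge p^*$. Then $s(p)\le14Bg_i$. For $i=1$ this follows from $|s|\le B$. For $i\ge2$ it follows from (5) and the failure of test $i-1$. By concavity, each price in $[p^*,p]$ has loss at most
$$s(p)(p-p^*)\le14Bg_i(P_j-p^*)_+.$$
The test takes $O((g_ih)^{-2}\log n)$ rounds. Summing a geometric series, a phase whose last test is $i$ costs at most
$$\frac{C\log n}{g_ih^2}\,(P_j-p^*)_+.\tag{6}$$

The final phase therefore costs $O(h^{-3}\log n)$. Among the other phases, let $\mathcal J_i$ contain those whose last test is $i$, and let $z_j$ be the lower price measured in that test. The prices $z_j$ for $j\in\mathcal J_i$ are pairwise at least $g_i$ apart. Indeed, for $i<m$ the test succeeded and the price then dropped by $g_i$. For $i=m$, every test lowers the price by at least $h=g_m$.

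Apply Proposition 1(c) with $\eta=g_ih$ and $g=g_i$. Since $g_i\ge h$ and $k\ge2$,
$$\sum_{j\in\mathcal J_i}(P_j-p^*)_+\le C\Big(1+(hg_i^{1-k})^{2/(2k+1)}\Big)\le Ch^{-(2k-4)/(2k+1)}.$$
Combining this with (6) and $\sum_{i\le m}g_i^{-1}\le2/h$, the regret is
$$O\big(nh^2\log^2n+h^{-(8k-1)/(2k+1)}\log n\big).$$
Choose $h=2^{-m}$ within a factor 2 of $n^{-(2k+1)/(12k+1)}$. ∎

## Appendix C. Details of the Lower Bounds

### C.1. Preliminaries

Let $\mathcal P=[\frac12,1]$ and $x=1-p\in[0,\frac12]$. Given a $C^2$ function $f(x;\theta)$ and a compact set $\Theta$, define
$$r(p;\theta)=\tfrac14+\alpha f(1-p;\theta),\qquad d(p;\theta)=r(p;\theta)/p.$$
Choose $\alpha\in(0,\frac16]$ so that $\alpha|f|$, $\alpha|f_x|$ and $\alpha|f_{xx}|$ are at most $\frac1{16}$. Then $d\in[\frac3{16},\frac58]$ and $d'=(pr'-r)/p^2<0$. With Bernoulli demand, Assumptions 1 and 2 hold.

We use the inequality $\mathrm{KL}(\mathrm{Ber}(y)\,\|\,\mathrm{Ber}(z))\le(y-z)^2/(z(1-z))$. It bounds the one-round divergence between models $f$ and $\tilde f$ at depth $x$ by
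$$7(2\alpha)^2\big(f(x)-\tilde f(x)\big)^2\le\big(f(x)-\tilde f(x)\big)^2.\tag{7}$$

**Lemma 5 (Certifying the crossing number).** *Suppose Assumption 3 holds, and:*

*(i) for all $\theta,\theta'$ and $0\le x<y\le\frac12$, the difference $\Delta=f(\cdot;\theta)-f(\cdot;\theta')$ satisfies*
$$\|\theta-\theta'\|_1\le C(y-x)^{-k}\big(|\Delta(x)|+|\Delta(y)|\big);$$

*(ii) two distinct members differ by $O(x^k)$ as $x\to0$.*

*Then the crossing number is $k$.*

*Proof.* Demand differences are at least $\alpha|\Delta|$ in absolute value, so (i) gives injectivity of $\Phi_{\mathbf p}$ and (1). For $1\le k'<k$, evaluate the two members in (ii) at depths $0,h,\dots,k'h$. Under any parametrization, (1) with exponent $k'$ would bound their parameter distance by $O(h^{k-k'})$. This tends to zero, a contradiction. The value $k'=0$ is excluded because the two members agree at $x=0$. ∎

The next lemma separates two sources of information. A difference of size $u$ is present at every explored price. A difference of size $v$ is confined to one of $J$ cells.

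**Lemma 6 (Many possible stopping points).** *Let $f_0,\dots,f_J$ be members of the family. Let $w>0$, $L=Jw\le\frac12$ and $I_i=((i-1)w,iw]$. Suppose that, for all $i=1,\dots,J$:*

*(a) $\max f_0-f_0(x)\ge G$ for $x\le L$;*

*(b) $\max f_i-f_i(x)\ge\ell$ for $x>iw$;*

*(c) $|f_i(x)-f_0(x)|\le u+v\mathbf 1\{x\in I_i\}$ for $x\le iw$.*

*Then every markdown policy satisfies*
$$\mathrm{Reg}(X,\mathcal F)\ge\frac\alpha{16}\min\Big\{n\ell,\ nG,\ \frac G{u^2+v^2/J}\Big\}.$$

*Proof.* Let $Y_t=1-X_t$, and let $\mathbb P_i$ be the law of the history under $f_i$. Let $S$ count the rounds with $Y_t\le L$, and let $S_i$ count those with $Y_t\in I_i$. Put
$$T=\min\Big\{\frac n8,\ \frac1{16(u^2+v^2/J)}\Big\}.$$
If $\mathbb E_0S\ge T$, the regret under $f_0$ is at least $\alpha GT$, and we are done.

Otherwise, fix $i$ with $\mathbb E_0S_i\le T/J$, and let $E=\{Y_{\lceil n/2\rceil}\le iw\}$. Since $Y_t$ is nondecreasing, $E$ implies $S\ge n/2$. By Markov's inequality, $\mathbb P_0(E)\le\frac14$.

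Consider an auxiliary model that equals $f_i$ on $[0,iw]$ and $f_0$ elsewhere. It need not belong to the family. Call its law $\tilde{\mathbb P}$. On $E$, the first $\lceil n/2\rceil$ depths all lie in $[0,iw]$, so $\tilde{\mathbb P}(E)=\mathbb P_i(E)$. By the chain rule for KL divergence, (7) and (c),
$$\mathrm{KL}(\mathbb P_0\,\|\,\tilde{\mathbb P})\le2u^2\,\mathbb E_0S+2v^2\,\mathbb E_0S_i\le\tfrac18.$$
Pinsker's inequality gives $\mathbb P_i(E)\le\frac14+\frac14$. Outside $E$, at least $n/2$ rounds have depth greater than $iw$. By (b), the regret under $f_i$ is at least $\alpha n\ell/4$. ∎

**The bend function.** For $\beta\ge3$, let $\psi_\beta(y)=y_+^\beta$. The function $y_+^2$ is not $C^2$, so we modify it slightly. Let $\psi_2$ be the $C^2$ function on $(-\infty,e)$ that vanishes for $y\le0$ and has $\psi_2''(y)=1/\log(e/y)$ for $y>0$. Its second derivative is nondecreasing. Therefore $\psi_2'$ is convex and, for $0<y\le1$,
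$$\frac{y^2}{8\log(2e/y)}\le\psi_2(y)\le y^2,\qquad\frac y{2\log(2e/y)}\le\psi_2'(y)\le y\psi_2''(y)\le y.\tag{8}$$
The lower bounds follow by integrating over $[y/2,y]$ only.

### C.2. Unimodal Family: Proof of Theorem 2

Take the family (2) with $\psi=\psi_\beta$. It is jointly $C^2$ and $\beta$-smooth.

**Step 1: Shape and optimal price.** For $\theta\le0$, the function $f(\cdot;\theta)$ is strictly decreasing, and $f_x(0;\theta)=0$ because $k\ge2$. For $\theta>0$, the $\psi$ term vanishes on $[0,\frac12]$, and $f_x=x^{k-1}(k\theta-(k+1)x)$.

So each member is unimodal, with unique maximizer $x^*=k\theta_+/(k+1)$ and zero derivative there. This maximizer is Lipschitz in $\theta$, so Assumption 3 holds.

**Step 2: Crossing number.** We have $f_\theta=x^k+\psi'(x-\theta-\frac12)\ge x^k$. Hence $|\Delta(y)|\ge|\theta-\theta'|y^k$, which gives condition (i) of Lemma 5. The members $\theta=0$ and $\theta=\frac12$ differ by $x^k/2$, which gives (ii).

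**Step 3: Regret.** With $\mu$ as in (4), set
$$w=h=n^{-1/(\mu+b)},\qquad J=\big\lceil h^{-2(k-b)/(2k+1)}\big\rceil.$$
Then $L=Jh\le2h^{(2b+1)/(2k+1)}\le\frac14$ for large $n$. Let $f_0=f(\cdot;\frac12)$. For $i=1,\dots,J$, let $\theta_i=-\frac12+(i-1)h\le-\frac14$ and
$$f_i(x)=f(x;\theta_i)=\theta_ix^k-x^{k+1}-\psi\big(x-(i-1)h\big).$$
We check the conditions of Lemma 6.

(a) The function $f_0$ increases strictly on $[0,\frac13]$. We may take the constant $G=f_0(\frac13)-f_0(\frac14)>0$.

(b) We have $\max f_i=f_i(0)=0$, so we may take $\ell=h^k/4+\psi(h)$. For $\beta\ge3$ this is at least $h^b/4$. For $\beta=2$, (8) gives $\ell\ge ch^b/\log n$.

(c) We have $|f_i(x)-f_0(x)|\le x^k+\psi(x-(i-1)h)$. We may take $u=L^k$ and $v=\psi(h)\le h^b$.

By (4), $u^2\le4^kh^\mu$ and $v^2/J\le h^\mu$. Lemma 6 now bounds the regret below by $c\min\{n\ell,n,h^{-\mu}\}$. Since $nh^b=h^{-\mu}=n^{\gamma(k,\beta)}$, the theorem follows. ∎

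### C.3. Concave Family: Proof of Theorem 4

Let $\psi=\psi_2$. Define the $C^\infty$ function $\sigma(\rho)=e^{-1/\rho}$ for $\rho>0$, and $\sigma(\rho)=0$ otherwise. By (8), we can fix $\rho_0\in(0,\frac14]$ such that
$$\sigma(\rho)\le\min\{\psi'(\rho^2),\ \rho^{2k-1}\}\qquad\text{for }0\le\rho\le\rho_0.\tag{9}$$
The family is
$$f(x;\rho,a)=\rho+\sigma(\rho)x-(\rho-a)x^k-\psi(x-a).$$
Its parameter set $\Theta$ is the union of a segment and a triangle:
$$\Theta_0=\{(\rho,\rho):0\le\rho\le\rho_0\},\qquad\Theta_1=\{(\rho,a):0\le\rho\le\rho_0,\ 0\le a\le\rho/2\}.$$
The function $f$ is jointly $C^2$. It is concave in $x$, because $a\le\rho$ and $\psi$ is convex.

**Step 1: Optimal price.** Write $f_x=\sigma(\rho)-H(x)$, where
$$H(x)=k(\rho-a)x^{k-1}+\psi'(x-a).$$
The function $H$ vanishes at 0, is nondecreasing, and increases strictly wherever it is positive. For $\rho=0$, the unique maximizer is $x^*=0$, and $f_x(0)=0$.

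For $\rho>0$, (9) gives $H(\rho+\rho^2)\ge\sigma$ on $\Theta_0$ and $H(\rho^2)\ge\sigma$ on $\Theta_1$. So the unique maximizer solves $H(x^*)=\sigma$, and
$$0<x^*-\rho\le\rho^2\ \text{ on }\Theta_0,\qquad0<x^*\le\rho^2\ \text{ on }\Theta_1.\tag{10}$$

We now show that $x^*$ is Lipschitz. Note that $\sigma'=\sigma/\rho^2$. On $\Theta_0$, the number $y=x^*-\rho$ solves $\psi'(y)=\sigma$. By (8) and (10),
$$0\le\frac{dy}{d\rho}=\frac{\sigma'}{\psi''(y)}\le\frac y{\rho^2}\le1.$$

On $\Theta_1$, convexity of $H$ gives $xH_x\ge H$. Hence, at $x=x^*$,
$$H_x\ge\max\big\{\sigma/x,\ \psi''(x-a),\ k\rho x^{k-2}/2\big\}.$$
Implicit differentiation and (10) give
$$|\partial_\rho x^*|\le\frac{\sigma'+kx^{k-1}}{H_x}\le\frac x{\rho^2}+\frac{2x}\rho\le2,\qquad|\partial_ax^*|=\frac{kx^{k-1}+\psi''(x-a)}{H_x}\le\frac{2x}\rho+1\le2.$$
Both sets are convex, and $x^*$ is continuous at the origin by (10). So $x^*$ is Lipschitz on each.

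Finally, let $D$ be the $\ell_1$ distance between $(\rho,\rho)\in\Theta_0$ and $(\rho',a')\in\Theta_1$. Then $D\ge\rho'-a'\ge\rho'/2$, and $\rho\le\rho'+D\le3D$. By (10), the two maximizers differ by at most $2\max\{\rho,\rho'\}\le6D$. Assumption 3 follows.

**Step 2: Crossing number.** The difference between the members $(\rho,a)$ and $(\rho',a')$ is
$$\Delta(x)=(\rho-\rho')\phi_1(x)+(a-a')\phi_2(x),$$
where
$$\phi_1(x)=1+\tau x-x^k,\qquad\phi_2(x)=x^k+\int_0^1\psi'\big(x-ta-(1-t)a'\big)\,dt.$$
Here $\tau$ is a value of $\sigma'$ on $[0,\frac14]$, so $0\le\tau\le\frac12$.

On $[0,\frac12]$ we have $\frac34\le\phi_1\le\frac54$, $\phi_1'\le\frac12$ and $0\le\phi_2\le1$. Since $\phi_2$ is convex and vanishes at 0, we also have $\phi_2\le x\phi_2'\le\phi_2'/2$. Therefore
$$\Big(\frac{\phi_2}{\phi_1}\Big)'\ge\frac{\phi_2'\,(\phi_1-\frac14)}{\phi_1^2}\ge\frac{kx^{k-1}}4.$$
For $x<y$, the ratio $\phi_2/\phi_1$ thus increases by at least $(y-x)^k/4$ between $x$ and $y$. Subtracting the values of $\Delta/\phi_1$ at these two points gives
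$$|a-a'|\le\tfrac{16}3(y-x)^{-k}\big(|\Delta(x)|+|\Delta(y)|\big).$$
Also, $|\rho-\rho'|\le\frac43(|\Delta(x)|+|a-a'|)$. This proves condition (i) of Lemma 5. The members $(\rho_0,\rho_0)$ and $(\rho_0,\rho_0/2)$ differ by $\rho_0x^k/2$ near 0, which gives (ii).

**Step 3: Regret.** Set
$$h=n^{-(2k+1)/(12k+1)},\qquad w=3h,\qquad J=\big\lceil h^{-(2k-4)/(2k+1)}\big\rceil.$$
Choose $\rho$ so that $\sigma=\sigma(\rho)=\psi'(h)$. By (8), $ch/\log n\le\sigma\le h$, and hence $\rho=\Theta(1/\log n)$. For large $n$, we have $\rho\le\rho_0$ and $L=Jw\le6h^{5/(2k+1)}\le\rho/2$.

Let $f_0=f(\cdot;\rho,\rho)$, and let $f_i=f(\cdot;\rho,a_i)$ with $a_i=(i-1)w$. All of these belong to the family. We check the conditions of Lemma 6.

(a) On $[0,\rho]$ we have $f_0(x)=\rho+\sigma x$. We may take $G=\sigma\rho/2\ge ch/\log^2n$.

(b) For $x\ge a_i+2h$, convexity of $\psi'$ gives $f_i'(x)\le\sigma-\psi'(2h)\le-\sigma$. Since $iw=a_i+3h$, we may take $\ell=\sigma h\ge ch^2/\log n$.

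(c) On $[0,L]$ we have $|f_i(x)-f_0(x)|\le x^k+\psi(x-a_i)$. We may take $u=L^k$ and $v=\psi(3h)\le9h^2$.

Both $u^2$ and $v^2/J$ are $O(h^{10k/(2k+1)})$. By Lemma 6,
$$\mathrm{Reg}(X,\mathcal F)\ge\frac c{\log^2n}\min\big\{nh^2,\ nh,\ h^{-(8k-1)/(2k+1)}\big\}=\frac{c\,n^{(8k-1)/(12k+1)}}{\log^2n}.\qquad∎$$
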